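# Unconditional Lower Bounds for Verifying Neural Networks by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many Linear Programs (LPs) are needed to formally verify a Rectified Linear Unit (ReLU) Neural Network (NN). For a NN with $n$ inputs, $L$ hidden layers and $N\ge 10nL$ neurons, enumerating the affine regions takes $(N/nL)^{O(nL)}$ LPs. We prove, with no complexity assumption, that $(N/nL)^{\Omega(nL)}$ LPs are necessary. The bound holds even if the verifier may use arbitrary linear inequalities in all the inputs, neurons and activation indicators, and is given all Boolean reasoning for free. It therefore applies to any combination of linear bound propagation, branching, split cuts and clause learning. In particular, $2^{\Omega(N)}$ LPs are necessary both for shallow NNs and for NNs of constant width with two inputs. For fixed $n$ and $L$ we also prove the bound $N^{n(L-5)-2-o(1)}$, so the exponent $nL$ of region enumeration is asymptotically exact as the depth grows. The hard networks multiply two numbers in both orders, and our proofs show that few LPs cannot establish that the two results agree.

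## I. Introduction

NNs that operate in safety-critical systems need to be verified, and most complete verifiers share one design: they split the problem into cases and dispose of each case by linear arithmetic. Ferlez and Shoukry [1] analyzed the simplest such verifier, which solves LPs on each region of a hyperplane arrangement. They showed that it verifies a shallow NN with $N^{n+O(1)}$ LPs, which is polynomial when the input dimension $n$ is fixed. For $L$ hidden layers the same method takes about $N^{nL}$ LPs [3].

Much effort has gone into avoiding this enumeration. Verifiers learn conflict clauses [6], solve mixed-integer programs [7], propagate bounds through branches [8] and add cutting planes that couple many neurons [9]. These techniques can discard many regions at once. It is natural to ask whether some combination of them removes $n$ and $L$ from the exponent. The main quantitative evidence against this [3] assumes the Exponential Time Hypothesis (ETH), whose refutation was announced in October 2026 [4], [5].

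In this paper, we prove unconditionally that no such combination exists. We charge a verifier only for the infeasible systems of linear inequalities on which its conclusion rests. It may choose those systems with unlimited computing power and combine them by any propositional argument. Our results appear in Section III. Theorem 2 shows that region enumeration is optimal in this model up to a constant factor in the exponent, at every depth. Theorem 3 shows that for deep NNs this factor tends to one.

The difficulty that we identify is different from the one behind the NP-hardness of verification [2]. Boolean search costs nothing in our model, and our networks are safe for the simple reason that $xy=yx$. The obstacle is that linear inequalities among the neurons can confirm this identity only for a small fraction of the pairs $(x,y)$ at a time.

**Related work:** Froese, Grillo, Hertrich and Stargalla [3] proved that verification is W[1]-hard with respect to $n$. Under ETH they derived time bounds of $N^{\Omega(n)}$ for fixed depth and $N^{\Omega(L)}$ for fixed input dimension. Those statements are conditional and concern all algorithms, whereas ours are unconditional and concern LP-based algorithms. Salman et al. [10] studied the limits of convex relaxations without branching.

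In integer programming, Dadush and Tiwari [11] gave compact mixed-integer programs that need exponential trees when branching on integer variables. Gläser and Pfetsch [12] gave bounds of the form $2^{n^{\Omega(1)}}$ for general branch-and-bound trees. These results concern tree-like proofs. For proofs that reuse derived clauses, lower bounds are known when clauses contain few inequalities [13], or contain equations in place of inequalities [14].

Closest to our model, Hadarean, Horn and King [15] bounded the number of theory lemmas needed by a Satisfiability Modulo Theories (SMT) solver that cannot introduce new atoms. Robere, Kolokolova and Ganesh [16] showed that new atoms make such solvers much stronger. To our knowledge, no superpolynomial bound was known for linear real arithmetic with unrestricted new atoms and clauses.

Our counting follows the bottleneck method of Haken [17]. Commutativity of multiplication is a familiar test for solvers, although Beame and Liew [18] showed that its bit-level form has short resolution proofs.

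## II. Preliminaries

### A. Notation

We write $[t]_+=\max\{t,0\}$, and $\mathbf 1[\cdot]$ for the indicator of a condition. For a function $\varphi$ and a pair $p=\{y,y'\}$ of distinct integers, the divided difference is
$$\varphi[p]=\frac{\varphi(y)-\varphi(y')}{y-y'}.$$

### B. Neural Networks

We consider feedforward NNs $\Theta$ with input $u\in\mathbb R^n$, $L$ hidden ReLU layers, $N$ neurons in total and one linear output $\mathcal N_\Theta(u)$. A NN is *shallow* if $L=1$.

Each neuron $\nu$ has an output variable $z_\nu$ and an activation indicator $\delta_\nu$. We collect all variables in
$$w=(u,z,\delta)\in\mathbb R^M,\qquad M=n+2N.$$
The preactivation $a_\nu$ of each neuron is an affine function of $w$, and so is the network output, which we denote by $F$. Running the NN on $u$ gives the point $w(u)$, at which $z_\nu=[a_\nu]_+$ and $\delta_\nu=\mathbf 1[a_\nu\ge0]$.

### C. Special NN Operations

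We use three standard constructions. Let $q\ge2$ be an integer and $P=[0,q^L-1]^n$.

*1) Carrying.* One neuron passes a nonnegative quantity to the next layer.

*2) Digit extraction.* Let $u\in P$ be an integer point. Suppose layer $j$ receives $\rho=u_i\bmod qb$, where $b=q^{L-j}$. For $c=1,\dots,q-1$, call $t=\rho-cb$ a *threshold* of coordinate $i$. Since $t$ is an integer,
$$\mathbf 1[t\ge0]=[t+1]_+-[t]_+ .$$
These $q-1$ indicators sum to the $j$th leading base-$q$ digit of $u_i$. Subtracting $b$ times this digit from a carried copy of $\rho$ gives the next remainder. This takes $2q-1$ neurons per coordinate per layer.

*3) Penalizing non-integer inputs.* On $[0,qb]$, the function $\operatorname{dist}(\cdot,b\mathbb Z)$ is a linear combination of the $2q$ functions $[\,\cdot-cb/2]_+$, $0\le c<2q$. Composing these folding maps (cf. [19]) for $b=q^{L-1},\dots,1$ computes $\operatorname{dist}(u_i,\mathbb Z)$ on all of $P$.

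Suppose a NN computes a function $g$ that vanishes at the integer points of $P$. Let $\Lambda$ be an integer Lipschitz constant of $g$ for the $1$-norm, obtained by multiplying the layer norms. Comparison with a nearest integer point gives
$$g(u)-\Lambda\sum_{i}\operatorname{dist}(u_i,\mathbb Z)\le0\quad\text{for all }u\in P. \tag{1}$$

### D. Linear Systems and Sign Assignments

A *system* is a finite set of inequalities $\ell\ge0$ or $\ell>0$, where each $\ell$ is a real affine function on $\mathbb R^M$. An equation stands for two inequalities. We use the theorems of Helly and Motzkin in the following form.

**Theorem 1** (see [20]). *Every infeasible system has an infeasible subsystem of at most $M+1$ inequalities. If a system with functions $\ell_1,\dots,\ell_k$ is infeasible, then there are $\lambda_0,\dots,\lambda_k\ge0$ such that*
$$\lambda_0+\sum_{j=1}^k\lambda_j\ell_j\equiv0, \tag{2}$$
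*where either $\lambda_0>0$ or $\lambda_j>0$ for some strict inequality.*

**Definition 1** (Sign Assignment). A *sign assignment* is any map $\sigma$ from the affine functions on $\mathbb R^M$ to $\{-1,0,1\}$ with $\sigma(-\ell)=-\sigma(\ell)$. It *satisfies* $\ell\ge0$ if $\sigma(\ell)\ge0$, and $\ell>0$ if $\sigma(\ell)>0$. This extends to systems and to Boolean combinations of inequalities.

Every point of $\mathbb R^M$ induces a sign assignment. A general sign assignment need not come from a point, so it may satisfy an infeasible system.

## III. Main Results

### A. NN Verification Problem

**Problem 1.** Given a NN $\Theta$ and a nonempty polytope $P\subset\mathbb R^n$, decide whether $\mathcal N_\Theta(u)\le1$ for all $u\in P$. If so, the instance is *safe*.

This is the problem of [1] with one output constraint. An instance is safe exactly when no point $w$ satisfies all of the following:

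- **(C1)** the inequalities that define $P$;
- **(C2)** for each neuron $\nu$, the implications $a_\nu\le0\Rightarrow z_\nu=0$ and $a_\nu\ge0\Rightarrow z_\nu-a_\nu=0$, and the disjunction $(\delta_\nu=0\wedge a_\nu\le0)\vee(\delta_\nu=1\wedge a_\nu\ge0)$;
- **(C3)** for all $\pi\in\mathbb Z^N$ and $\pi_0\in\mathbb Z$, the disjunction $(\pi^T\delta\le\pi_0)\vee(\pi^T\delta\ge\pi_0+1)$;
- **(C4)** $F-1>0$.

Condition (C3) is redundant for points. We include it so that a verifier may use integrality at no cost.

**Definition 2** (LP Certificate). A *candidate* is a sign assignment that satisfies (C1)–(C4). An *LP certificate* is a collection of infeasible systems such that every candidate satisfies at least one of them. The least number of systems in such a collection is $\mathsf{LP}(\Theta,P)$. Its maximum over safe instances with $n$ inputs, $L$ hidden layers and at most $N$ neurons is $\mathsf{LP}^*(n,L,N)$.

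Equivalently, the negations of the systems contradict (C1)–(C4) by propositional logic. The usual steps of a verifier fit this definition as follows.

- Deriving $\ell\ge0$ from known inequalities, by an LP or by a pass of linear bound propagation, costs one system. It consists of those inequalities together with $-\ell>0$.
- An inequality that follows on both sides of a disjunction costs two systems. Examples are ReLU relaxations, big-M constraints, and Gomory, split and lift-and-project cuts.
- An inequality that follows under each activation pattern of $k$ neurons costs at most $2^k$ systems.
- Branching on any hyperplane, learning clauses and reusing them cost nothing.

A candidate that satisfies none of the recorded systems satisfies every statement derived by these steps. Hence, once the verifier derives a contradiction, the recorded systems form an LP certificate.

Region enumeration [1], [3] gives the following upper bound.

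**Proposition 1.** $\mathsf{LP}^*(n,L,N)\le\min\{2^N,\ (N+1)(e+eN/nL)^{nL}\}$.

*Proof.* Start from (C1) and process the neurons layer by layer, branching into "$a_\nu\le0,\ z_\nu=0$" and "$a_\nu>0,\ z_\nu=a_\nu$". Stop at infeasible nodes, and add (C4) at depth $N$. For a safe instance every leaf system is infeasible, and every candidate satisfies one of them.

There are at most $2^N$ leaves. There are also at most $N+1$ leaves per realizable activation pattern, because every feasible node lies on the path of such a pattern and has at most one infeasible child.

Once the earlier layers' patterns are fixed, a layer of width $W$ has at most $\sum_{i\le n}\binom Wi\le(e+eW/n)^n$ patterns. Indeed, lowering its preactivations slightly turns each pattern into a region of a hyperplane arrangement in $\mathbb R^n$ [21]. Now multiply over the layers and apply the inequality of arithmetic and geometric means. ∎

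### B. Main Theorems

In both theorems the weights are rationals whose bit length is polynomial in $N$, the set $P$ is a box, and $\mathcal N_\Theta\le0$ on $P$. The instances are thus safe with margin $1$.

**Theorem 2.** *Let $n\ge2$, $L\ge1$ and $q\ge2$ be integers, and let $N=5nLq$. There is an explicit instance with $n$ inputs and $L$ hidden layers of width at most $5nq$ such that*
$$\mathsf{LP}(\Theta,P)\ \ge\ N^{-1/4}\,q^{nL/8}-2N-1 .$$

**Theorem 3.** *Fix $n\ge1$ and $L\ge6$. As $N\to\infty$, there are instances with $n$ inputs, $L$ hidden layers and at most $N$ neurons such that*
$$\mathsf{LP}(\Theta,P)\ \ge\ N^{\,n(L-5)-2-o(1)} .$$

Take $q=\lfloor N/5nL\rfloor$ in Theorem 2 and compare with Proposition 1. Whenever $N\ge10nL$ and $nL$ exceeds an absolute constant, we obtain
$$\log\mathsf{LP}^*(n,L,N)\ \asymp\ nL\log\frac{N}{nL},$$
with absolute implied constants. For $L=1$, this shows that the linear dependence on $n$ of the exponent in [1] is unavoidable. Theorem 3 should be compared with the upper bound $O(N^{nL+1})$. Up to five layers and a factor $N^{3+o(1)}$, it says that no LP-based verifier improves on region enumeration in the worst case.

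Taking $q=2$ in Theorem 2 gives the following.

**Corollary 1.** *There are shallow NNs, and NNs with two inputs and width $20$, whose LP certificates all have size $2^{\Omega(N)}$. For these NNs, (C1), (C2) and (C4) form an unsatisfiable formula of linear real arithmetic with $O(N)$ variables and atoms. Every SMT refutation of it uses $2^{\Omega(N)}$ theory lemmas, whatever new linear atoms in these variables and whatever propositional proof system it employs.*

These are worst-case bounds on linear reasoning. They do not cover semidefinite or polynomial reasoning, new real variables with nonlinear definitions, or dominance arguments that discard feasible points. Our networks also have internal signals that are exponentially large compared with the margin. Finally, the exact exponent for shallow NNs remains open.

### C. Proof Sketch of Main Theorems

Both proofs have three steps.

*Step 1:* Build a NN that computes a product $xy$ twice at each integer input. One branch decomposes $x$ and multiplies the parts by $y$, and the other branch does the reverse. The output is a multiple of the difference, penalized as in (1).

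*Step 2:* For many integer inputs, construct a candidate that behaves as if $xy-yx$ were positive. No single point can do this, so we perturb each affine function separately, by an amount that depends on that function.

*Step 3:* Show that these perturbations respect any given identity (2) at all but a few of the inputs. Each infeasible system then accounts for few candidates.

For Theorem 2, the perturbations come from divided differences. For Theorem 3, we exploit the fact that a dense layer has quadratically many weights, whereas an inequality has only linearly many coefficients.

## IV. Lower Bound for Shallow and Deep NNs

This section proves Theorem 2. Let $n_1=\lceil n/2\rceil$, $n_2=n-n_1$, $U=q^{n_1L}$ and $P=[0,q^L-1]^n$. Define
$$x=\sum_{i=1}^{n_1}q^{L(i-1)}u_i,\qquad y=\sum_{i=1}^{n_2}q^{L(i-1)}u_{n_1+i}.$$
The integer points of $P$ correspond bijectively to the integer pairs with $0\le x<U$ and $0\le y<q^{n_2L}$. At such a point we write $\ell(x,y)$ for $\ell(w(u))$.

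The NN extracts the digits of every coordinate, computes every $\operatorname{dist}(u_i,\mathbb Z)$, and carries $x$ and $y$. For each threshold $t$ of the first $n_1$ coordinates, it also has a *first-branch product neuron* $[Ut+y]_+$. At integer inputs $0\le y<U$, so
$$[Ut+y]_+-U[t]_+=\mathbf 1[t\ge0]\,y. \tag{3}$$
One *accumulator* neuron per layer carries a running sum. The sum starts at $U$, and each term (3) is added to it, weighted by the place value of its digit in $x$. The final sum $S_1$ is affine in the last hidden layer and equals $U+xy$ at integer inputs.

The *second branch* is symmetric. It has product neurons $[Ut+x]_+$ for the thresholds of the last $n_2$ coordinates, and its own accumulators, with final sum $S_2$. The output is
$$F=36(S_1-S_2)-\Lambda\sum_i\operatorname{dist}(u_i,\mathbb Z).$$
By (1), $\mathcal N_\Theta\le0$ on $P$, with equality at integer points. Each layer has at most $n(5q-2)+4\le5nq$ neurons, and all weights have polynomial bit length.

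**Proposition 2.** *There is a linear map $\ell\mapsto D_\ell$ from affine functions to functions of $y$ such that, for suitable $A_\ell,B_\ell,C_\ell$,*
$$\ell(x,y)=A_\ell(x)+B_\ell(x)\,y+C_\ell(y)+D_\ell(y)\,x. \tag{4}$$
*It has the following properties.*

1. *For a second-branch product neuron with threshold $t$, $D_{z_\nu}=\mathbf 1[t\ge0]$ and $D_{a_\nu}=0$.*
2. *For a second-branch accumulator, $D_{z_\nu}=D_{a_\nu}$, with values in $[0,U)$.*
3. *$D_\ell=0$ for constants, for all other variables and for all other preactivations.*
4. *$D_F(y)=-36y$.*

*Proof.* It suffices to give (4) for each variable and extend linearly.

Inputs, digit and distance neurons, and the carried copies of $x$ and $y$ depend on $x$ alone or on $y$ alone. So do all indicators, since a product neuron has $\delta_\nu=\mathbf 1[t\ge0]$ and an accumulator has $\delta_\nu=1$. First-branch product neurons and accumulators have the form $A(x)+B(x)y$. For all these variables, take $D=0$.

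A second-branch product neuron equals $U[t]_++\mathbf 1[t\ge0]\,x$, where $t$ depends only on $y$. A second-branch accumulator equals $U+D(y)x$, where $D(y)$ is the part of the base-$q$ expansion of $y$ extracted so far. These choices give properties 1–4. ∎

Fix a set $Y$ of at least two admissible values of $y$. Given $\ell$ and $x$, put $\alpha(y)=\ell(x,y)$. We call $x$ *regular for $\ell$* if
$$|D_\ell[p]-D_\ell[p']|\le2\,|\alpha[p]-\alpha[p']| \tag{5}$$
for all pairs $p,p'\subseteq Y$ that share an element.

**Proposition 3.** *For each $\ell$, at most $\binom{|Y|}3$ values of $x$ are not regular. If $x$ is regular for $\ell$, there is a real $s$ such that, for every pair $p=\{y,y'\}\subseteq Y$,*
$$\Big|s+\tfrac1{18}D_\ell[p]\Big|\le\tfrac13\big(|\alpha(y)+s|+|\alpha(y')+s|\big). \tag{6}$$
*There is a unique such $s$ of least absolute value, denoted $s_\ell$. It satisfies $s_{-\ell}=-s_\ell$ and $|s_\ell|\le\frac1{18}\max_p|D_\ell[p]|$.*

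*Proof.* Let $p=\{y,y'\}$ and $p'=\{y',y''\}$ be distinct. For any $\varphi$, the difference $\varphi[p]-\varphi[p']$ is $y-y''$ times the second divided difference of $\varphi$ on the unordered triple $\{y,y',y''\}$. Let $c$ and $d$ be the second divided differences of $C_\ell$ and $D_\ell$. By (4), condition (5) reads $|d|\le2|c+xd|$. This fails for at most one integer $x$, which proves the first claim.

Now let $x$ be regular. For $p=\{y,y'\}$, write
$$\omega_s(p)=|\alpha(y)+s|+|\alpha(y')+s|,\qquad c_p=-\tfrac1{18}D_\ell[p].$$
Since $|y-y'|\ge1$, we have $|\alpha[p]|\le\omega_s(p)$ for every $s$. For intersecting pairs, (5) therefore gives
$$|D_\ell[p]-D_\ell[p']|\le2\big(\omega_s(p)+\omega_s(p')\big).$$
For disjoint pairs, pass through a pair $p''$ with one element from each. Since $\omega_s(p'')\le\omega_s(p)+\omega_s(p')$, the same bound holds with $6$ in place of $2$. Thus, for all $p$, $p'$ and $s$,
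$$|c_p-c_{p'}|\le\tfrac13\big(\omega_s(p)+\omega_s(p')\big). \tag{7}$$

Let $I_p=\{s:|s-c_p|\le\omega_s(p)/3\}$. The function $\omega_s(p)/3$ is nonnegative and $\frac23$-Lipschitz in $s$, so $I_p$ is a compact interval containing $c_p$. By (7), every $s$ between $c_p$ and $c_{p'}$ lies in $I_p\cup I_{p'}$. Hence these intervals meet pairwise, and their common intersection is a nonempty compact interval. This is the solution set of (6).

Its point nearest to $0$ is either $0$ or an endpoint of some $I_p$ that lies between $0$ and $c_p$. This gives the bound on $|s_\ell|$. Replacing $\ell$ by $-\ell$ reflects every interval. ∎

Fix $x$, and set $s_\ell=0$ whenever $x$ is not regular for $\ell$. For $y\in Y$, define the sign assignment
$$\sigma_y(\ell)=\operatorname{sgn}\big(\ell(x,y)+s_\ell\big).$$
If $D_\ell=0$ then $s_\ell=0$, so $\sigma_y$ gives $\ell$ its true sign.

**Proposition 4.** *Suppose $x$ is regular for every function in an infeasible system. Then $\sigma_y$ satisfies that system for at most one $y\in Y$.*

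*Proof.* Take multipliers as in (2), and put $v_j(y)=\ell_j(x,y)+s_{\ell_j}$ and $\mu=\sum_j\lambda_js_{\ell_j}$. By (2),
$$\lambda_0+\sum_j\lambda_jv_j(y)=\mu\ \text{ for all }y,\qquad \sum_j\lambda_jD_{\ell_j}=0 .$$
Suppose that $\sigma_y$ and $\sigma_{y'}$ both satisfy the system, with $y\ne y'$. Then every $v_j(y)$ and $v_j(y')$ is nonnegative, and positive for strict inequalities. Hence $\mu>0$. But (6) with $p=\{y,y'\}$ gives
$$\mu=\sum_j\lambda_j\Big(s_{\ell_j}+\tfrac1{18}D_{\ell_j}[p]\Big)\le\tfrac13\sum_j\lambda_j\big(v_j(y)+v_j(y')\big)\le\tfrac23\mu,$$
a contradiction. ∎

**Proposition 5.** *Suppose $1\le x<U$, and $x$ is regular for $F-1$ and for every $z_\nu$ and $z_\nu-a_\nu$. Then $\sigma_y$ is a candidate for all but at most $2N$ values $y\in Y$.*

*Proof.* The functions in (C1) and (C3) have $D_\ell=0$, so they receive their true signs. The same holds in (C2), except at second-branch accumulators and product neurons.

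At such an accumulator, $a_\nu(x,y)\ge U$ and $|s_{a_\nu}|\le U/18$, so $\sigma_y(a_\nu)=1$. The functions $z_\nu-a_\nu$ and $\delta_\nu-1$ have $D_\ell=0$ and receive their true sign $0$. So (C2) holds.

At such a product neuron, $a_\nu=Ut+x$ receives its true sign, which is nonzero because $0<x<U$. The conditions on $\delta_\nu$ also receive their true values. It remains to check that $\sigma_y(\ell)=0$, where $\ell=z_\nu$ if $t<0$ and $\ell=z_\nu-a_\nu$ if $t\ge0$.

Suppose another $y'\in Y$ has the same value of $\mathbf 1[t\ge0]$. Then $\ell(x,y)=\ell(x,y')=0$ and $D_\ell[\{y,y'\}]=0$. So (6) gives $|s_\ell|\le\frac23|s_\ell|$, whence $s_\ell=0$ and $\sigma_y(\ell)=0$. Each product neuron therefore excludes at most two values of $y$.

Finally, for $\ell=F-1$ we have $\alpha\equiv-1$ and $D_\ell[p]=-36$. So (6) reads $|s_\ell-2|\le\frac23|s_\ell-1|$, which forces $s_\ell>1$. Hence (C4) holds. ∎

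Theorem 2 follows by counting.

*Proof (Theorem 2).* Take an LP certificate with $J$ systems. By Theorem 1, we may assume that each has at most $M+1\le3N$ inequalities. Put $T=J+2N+1$, and suppose that $T\le(U/N)^{1/4}$. Then $T\le q^{n_2L}$, so we can choose $Y$ with $|Y|=T$.

The certificate and the hypothesis of Proposition 5 together involve at most $3NT$ functions. By Proposition 3, the number of $x$ that are not regular for one of them is at most
$$3NT\binom T3\le\frac{NT^4}2\le\frac U2<U-1.$$
So some $x\in\{1,\dots,U-1\}$ is regular for all of them.

By Proposition 5, $\sigma_y$ is a candidate for at least $J+1$ values of $y$. By Proposition 4, it satisfies a system of the certificate for at most $J$ values. This contradicts Definition 2. Hence $T>(U/N)^{1/4}\ge N^{-1/4}q^{nL/8}$. ∎

## V. Sharp Lower Bound for Deep NNs

This section proves Theorem 3. Fix $n$ and $L$, and put $L_0=L-5$. Let $q=2^\beta$ be large and $P=[0,q^{L_0}-1]^n$. Let $\Omega$ be the set of integer points of $P$. Binary expansion identifies $\Omega$ with $\mathbb F_2^k$, where $k=nL_0\beta$.

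We hash these points using the expanders of Guruswami, Umans and Vadhan.

**Theorem 4** ([22, Theorem 3.3]). *Let $\mathbb F$ be a field with $R$ elements, $E$ an irreducible polynomial of degree $k$ over $\mathbb F$, and $h,m$ positive integers. For a polynomial $f$ of degree less than $k$ and $r\in\mathbb F$, let*
$$e_r(f)=\big((f^{h^i}\bmod E)(r)\big)_{0\le i<m}.$$
*Every set $Z$ of at most $h^m$ such polynomials satisfies*
$$\sum_{r}|e_r(Z)|\ge\big(R-(k-1)(h-1)m\big)|Z|.$$

Given maps $e_1,\dots,e_R$ on $\Omega$, we say that $K\subseteq\Omega$ *covers* $u$ if $e_r(u)\in e_r(K)$ for at least $R/2$ indices $r$.

**Proposition 6.** *For large $q$ there are $\mathbb F_2$-linear maps $e_r:\Omega\to\mathbb F_2^\beta\times\mathbb F_2^\beta$, $1\le r\le R$, with $4\le R\le\beta^{O(1)}$, such that every $K$ with $|K|\le q^{5/4}$ covers at most $4|K|$ points.*

*Proof.* Let $2^j$ be the least power of two that is at least $4k\beta$. Apply Theorem 4 with $h=2^{2j}$, $R=2^{3j}$ and $m=\lfloor2\beta/3j\rfloor$, viewing $\Omega$ as the polynomials with coefficients in $\mathbb F_2$. The maps are $\mathbb F_2$-linear because $h$ is a power of two. Their values have at most $2\beta$ bits, and we pad them with zeros. Moreover, $(k-1)(h-1)m\le R/4$, and $h^m\ge q^{4/3}/h\ge4q^{5/4}+1$ for large $q$.

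If $Z$ consisted of $4|K|+1$ covered points, we would have
$$\tfrac34R|Z|\le\sum_r|e_r(Z)|\le R|K|+\tfrac12R|Z|,$$
which is false. ∎

We now build the NN. Write $e_r(u)=(b_r,b_r')$. For each $r$, take two $q\times q$ tables $G_r,G_r'$ with entries in $\{1,\dots,\Gamma\}$, to be chosen below. Define
$$\xi_r=G_r(e_r(u)),\quad \eta_r=G'_r(e_r(u)),\quad x=\sum_r\xi_r,\quad y=\sum_r\eta_r .$$
Let $U=R\Gamma^2+1$. For $H\in\{0,1\}$ and $0\le v<U$, one neuron computes
$$\operatorname{gate}(H,v)=[v-U(1-H)]_+=Hv,$$
and its activation indicator is $H$.

The first $L_0$ layers extract digits and compute the distances in (1). The bits of a digit are linear combinations of its threshold indicators. These bits and all later quantities are carried for as long as they are needed. At integer inputs, the last five layers compute the following, for all $r$, $c$ and $c'$.

1. The bits of $e_r(u)$. Each is the parity of a sum $t$ of at most $k$ input bits, and hence a linear combination of $[t-i]_+$, $0\le i<k$.
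2. The indicators $H_{r,c}=\mathbf 1[b_r=c]$ and $H'_{r,c'}=\mathbf 1[b'_r=c']$. Each has the form $[1-d]_+$, where $d$ is a Hamming distance and so is affine in those bits.
3. The values $\operatorname{gate}\big(H'_{r,c'},\sum_cG_r(c,c')H_{r,c}\big)=H'_{r,c'}\xi_r$, and likewise $H'_{r,c'}\eta_r$. These sum to $x$ and $y$, respectively.
4. The values $\operatorname{gate}(H_{r,c},y)=H_{r,c}\,y$, and likewise $H_{r,c}\,x$.
5. The *first-branch* values $\operatorname{gate}\big(H'_{r,c'},\sum_cG_r(c,c')H_{r,c}\,y\big)=H'_{r,c'}\xi_ry$, and likewise the *second-branch* values $H'_{r,c'}\eta_rx$.

The sums $S_1$ and $S_2$ of the two branches both equal $xy$ on $\Omega$. The number of neurons is $N=q^{1+o(1)}$, and so $M=q^{1+o(1)}$ as well. Let $\nu_r(u)$ and $\nu'_r(u)$ be the first- and second-branch neurons of the last layer with index $(r,b_r')$. Let $\mathbf e_\nu\in\mathbb R^M$ be the unit vector of the coordinate $z_\nu$.

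For fixed $u\in\Omega$, every coordinate of $w(u)$ is a polynomial of degree at most two in the $2R$ table entries $\xi_r,\eta_r$. Its coefficients lie in $\frac12\mathbb Z$ and depend only on $u$. The coefficient vector of the monomial $\xi_r\eta_{r'}$ in $w(u)$ is
$$\mathbf e_{\nu_r(u)}+\mathbf e_{\nu'_{r'}(u)}. \tag{8}$$

Call $w(u)-w(u')$, for $u,u'\in\Omega$, a *difference*. The matrix of all differences has at most $(4|\Omega|^2)^M$ square minors. Each is a polynomial of degree at most $2M$ in the table entries. Put $\Gamma=2M(4|\Omega|^2)^M+1$. The product of the minors that are not identically zero has degree less than $\Gamma$. We can therefore choose the tables so that

**(G)** *every minor that vanishes at the chosen tables vanishes identically.*

With the tables fixed, let $V$ bound the absolute entries of the integer vectors $2d$, over all differences $d$. Put $\kappa=2M\cdot M!\,V^M$ and $\varepsilon=1/(4\kappa)$. By Cramer's rule, if a vector with entries in $\{-1,0,1\}$ is a combination of linearly independent differences, then the absolute values of its coefficients sum to at most $\kappa$. The output of the NN is
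$$F=\frac2\varepsilon(S_1-S_2)-\Lambda\sum_i\operatorname{dist}(u_i,\mathbb Z).$$
By (1), $\mathcal N_\Theta\le0$ on $P$. All weights have bit length polynomial in $N$.

**Proposition 7.** *For each affine $\ell$ there is a set $K_\ell=K_{-\ell}\subseteq\Omega$ of at most $3M$ points with the following property. Call $r$ free for $(\ell,u)$ if $e_r(u)\notin e_r(K_\ell)$. Then, for each $u\in\Omega$, the sign of*
$$\ell\big(w(u)+\varepsilon\,\mathbf e_{\nu_r(u)}\big) \tag{9}$$
*is the same for all free $r$.*

*Proof.* Let $\ell^\circ$ be the linear part of $\ell$. List the differences $d$ in nondecreasing order of $|\ell^\circ(d)|$, and keep each one that is not spanned by its predecessors. Put the two points that define each kept difference into $K_\ell$. For each neuron $\nu$, also add a point $u_\nu\in\Omega$ that minimizes $|\ell(w(u_\nu)+\varepsilon\mathbf e_\nu)|$. This gives at most $3M$ points, and the same choices serve for $-\ell$.

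Let $r$ and $r'$ be free for $(\ell,u)$. Put $\nu=\nu_r(u)$, let $v$ be the value (9), and let $d=w(u)-w(u_\nu)$. By the choice of $u_\nu$, we have $|\ell^\circ(d)|\le2|v|$. Hence $d$ lies in the span $\mathcal V$ of kept differences $d_1,\dots,d_t$ with $|\ell^\circ(d_i)|\le2|v|$ for all $i$.

By (G), the matrix $[d_1\cdots d_t\ d]$ has rank at most $t$ for all values of the table entries. Now vary only the entries $\xi_r,\xi_{r'},\eta_r$ used by $u$. Since $r$ and $r'$ are free, no point of $K_\ell$ uses these entries. So $w(u_\nu)$ and the independent vectors $d_1,\dots,d_t$ do not change, and $d$ stays in $\mathcal V$.

It follows that the coefficient vectors of $\xi_r\eta_r$ and $\xi_{r'}\eta_r$ in $d$ lie in $\mathcal V$. Subtracting them and using (8), we find that $\mathbf e_{\nu_r(u)}-\mathbf e_{\nu_{r'}(u)}\in\mathcal V$. The values (9) for $r$ and $r'$ therefore differ by at most $\varepsilon\kappa\cdot2|v|=|v|/2$. So they have the same sign, including when $v=0$. ∎

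For $u\in\Omega$, let $\sigma_u(\ell)$ be the common sign in Proposition 7. If no index is free, let it be the true sign of $\ell(w(u))$. This defines a sign assignment. Take $q$ large enough that $9M\le q^{5/4}$.

**Proposition 8.** *The assignment $\sigma_u$ is a candidate for all but at most $12M(2N+1)$ points $u\in\Omega$.*

*Proof.* Discard the points covered by one of the sets $K_\ell$, where $\ell$ is $F-1$, $z_\nu$ or $z_\nu-a_\nu$. By Proposition 6, at most $12M(2N+1)$ points are discarded. At a remaining point, each of these functions has at least two free indices.

A function that involves no first-branch output of the last layer always receives its true sign. The only other functions in (C1)–(C3) are $z_\nu$ and $z_\nu-a_\nu$ for a first-branch neuron $\nu$ of that layer. For each of them we can choose a free $r$ with $\nu_r(u)\ne\nu$, so it also receives its true sign. Thus (C1)–(C3) hold.

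For $\ell=F-1$, the value (9) equals $1$ for every $r$. Thus (C4) holds. ∎

**Proposition 9.** *An infeasible system is satisfied by $\sigma_u$ for at most $36M(M+1)$ points $u\in\Omega$.*

*Proof.* By Theorem 1, pass to an infeasible subsystem with functions $\ell_1,\dots,\ell_t$, where $t\le M+1$, and take multipliers as in (2). Put $g_j=\lambda_0+\sum_{i\le j}\lambda_i\ell_i$. For each $j=1,\dots,t$, discard the points covered by $K_{g_{j-1}}\cup K_{\ell_j}\cup K_{g_j}$. By Proposition 6, at most $36M(M+1)$ points are discarded in total.

Suppose that $\sigma_u$ satisfies the system at a remaining point $u$. For each $j$, some index is free for all three of $g_{j-1}$, $\ell_j$ and $g_j$. Their signs under $\sigma_u$ are then their signs at a single point of $\mathbb R^M$.

Since $g_j=g_{j-1}+\lambda_j\ell_j$, induction gives $\sigma_u(g_j)\ge0$ for all $j$. The sign is positive from the start if $\lambda_0>0$, and otherwise from the first strict inequality with $\lambda_j>0$ onward. Hence $\sigma_u(g_t)=1$. This is impossible, because $g_t\equiv0$. ∎

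Theorem 3 follows from the last two propositions.

*Proof (Theorem 3).* By Propositions 8 and 9, every LP certificate contains at least
$$\frac{q^{n(L-5)}-12M(2N+1)}{36M(M+1)}\ \ge\ q^{\,n(L-5)-2-o(1)}-1$$
systems. It also contains at least one, since candidates exist: take the true signs at some $w(u)$, and reverse those of $\pm(F-1)$.

Given a budget of neurons, take the largest power of two $q$ for which the construction fits. The budget is then $q^{1+o(1)}$, and the theorem follows. ∎

## References

[1] J. Ferlez and Y. Shoukry. Bounding the complexity of formally verifying neural networks: A geometric approach. arXiv:2012.11761, 2020.

[2] G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. *CAV*, 2017.

[3] V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. *ICLR*, 2026. Extended version: arXiv:2509.22849.

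[4] OpenAI. The exponential time hypothesis is false. Preprint, October 2026.

[5] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[6] R. Ehlers. Formal verification of piece-wise linear feed-forward neural networks. *ATVA*, 2017.

[7] V. Tjeng, K. Xiao, and R. Tedrake. Evaluating robustness of neural networks with mixed integer programming. *ICLR*, 2019.

[8] S. Wang et al. Beta-CROWN: Efficient bound propagation with per-neuron split constraints for neural network robustness verification. *NeurIPS*, 2021.

[9] H. Zhang et al. General cutting planes for bound-propagation-based neural network verification. *NeurIPS*, 2022.

[10] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. A convex relaxation barrier to tight robustness verification of neural networks. *NeurIPS*, 2019.

[11] D. Dadush and S. Tiwari. On the complexity of branching proofs. *CCC*, 2020.

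[12] M. Gläser and M. Pfetsch. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *SODA*, 2024.

[13] J. Krajíček. Discretely ordered modules as a first-order extension of the cutting planes proof system. *J. Symbolic Logic*, 63(4), 1998.

[14] F. Part and I. Tzameret. Resolution with counting: Dag-like lower bounds and different moduli. *ITCS*, 2020.

[15] L. Hadarean, A. Horn, and T. King. A concurrency problem with exponential DPLL(T) proofs. *SMT Workshop*, 2015.

[16] R. Robere, A. Kolokolova, and V.Ganesh. The proof complexity of SMT solvers. *CAV*, 2018.

[17] A. Haken. The intractability of resolution. *Theoretical Computer Science*, 39, 1985.

[18] P. Beame and V. Liew. Toward verifying nonlinear integer arithmetic. *J. ACM*, 66(3), 2019.

[19] G. Montúfar, R. Pascanu, K. Cho, and Y. Bengio. On the number of linear regions of deep neural networks. *NeurIPS*, 2014.

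[20] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] R. Stanley. An introduction to hyperplane arrangements. In *Geometric Combinatorics*, AMS, 2007.

[22] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.
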